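# A Kharitonov theorem for coefficient ratios, with stability tests for positive matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix polynomial $P(\lambda)=\sum_{k=0}^dA_k\lambda^k$ with positive definite $n\times n$ coefficients can sometimes be proved stable from the extreme eigenvalues of the pencils $A_{k-1}\lambda-A_k$. We determine exactly when the spectra of these pencils force stability. For $d\ge4$, they do so if and only if the members of an explicit list of at most $2d$ scalar polynomials are stable. This holds for Hurwitz stability, stability and quasi-stability. With another list of at most $2d$ polynomials, it holds for the sectors $|\arg(-\lambda)|<\pi/m$, $m=3,4,\dots$. The main step is an analogue of Kharitonov's theorem in which the ratios of consecutive coefficients range over positive intervals. For Hurwitz stability, no polynomial can be removed from our list. The resulting test costs $O(dn^3+d^3)$ operations, and for every $d\ge5$ it strictly improves on the recent tests of Noferini and Zhan.

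## 1. Introduction

The solutions of the self-adjoint system

$$A_dy^{(d)}(t)+\dots+A_1y'(t)+A_0y(t)=0,\qquad A_k=A_k^*\in\mathbb C^{n\times n},\tag{1.1}$$

are governed by the matrix polynomial

$$P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0.\tag{1.2}$$

Unless stated otherwise, $P$ is *positive*, meaning that $A_k\succ0$ for all $k$. It is *Hurwitz stable* if its finite eigenvalues have negative real parts, and *quasi-stable* if they have nonpositive real parts. It is *stable* if it is quasi-stable and its imaginary eigenvalues are semisimple. Hurwitz stability is equivalent to the decay of all solutions of (1.1), and stability to their boundedness [15, Theorem 2.6]. We use the same terms for scalar polynomials.

Exact criteria work with matrices whose size grows like $dn$. Examples are linearizations [2] and, when the Markov parameters are Hermitian, block Hankel matrices [14, 20]. Sufficient conditions can be much cheaper. After results for cubics in [13], Noferini and Zhan [15] gave tests of cost $O(dn^3)$ in every degree. Let $l_k$ and $u_k$ be the smallest and largest eigenvalues of the *consecutive pencil* $A_{k-1}\lambda-A_k$, so that

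$$l_kA_{k-1}\preceq A_k\preceq u_kA_{k-1},\qquad k=1,\dots,d.\tag{1.3}$$

By [15, Theorem 4.2], $P$ is Hurwitz stable if

$$\max_{1\le k\le d-2}\frac{u_{k+2}}{l_k}<\frac1{z_0}\qquad\text{or}\qquad\sum_{k=1}^{d-2}\frac{u_{k+2}}{l_k}<1,\tag{1.4}$$

where $z_0\approx2.1479$ solves $z^3=(z+1)^2$. These conditions transfer scalar criteria of Katkova and Vishnyakova [10] and of Kleptsyn to matrices through the numerical range. For related scalar criteria see [12] and, for sectors, [8]. Inequalities like (1.3) are also the hypotheses of matrix Eneström–Kakeya theorems [6], which bound the moduli of the eigenvalues.

This leads us to ask what the best test of this kind is: *when do the spectra of the consecutive pencils force stability?* The question reduces to the stability of all scalar polynomials with

$$l_k\le a_k/a_{k-1}\le u_k,\qquad k=1,\dots,d.\tag{1.5}$$

If the coefficients themselves ranged over intervals, Kharitonov's theorem [11] would reduce the problem to four polynomials. Fewer suffice in low degree [1], and there are versions for sectors [18]. The normalized family (1.5) is a different polytope, with $2^d$ vertices and $d2^{d-1}$ edges. The edge theorem [3] requires all these edges to be checked. Their directions need not satisfy Rantzer's condition [16], so that condition does not even reduce the problem to the vertices. We are not aware of an earlier exact result for (1.5).

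We show that at most $2d$ vertices suffice (Theorem 4.3). Each is obtained from one of Kharitonov's four sign patterns by doubling a letter. For Hurwitz stability and $d\ge4$ we find exactly which vertices are needed. Their number is as follows.

| $d$ | 4 | 5 | 6 | 7 | even, $\ge8$ | odd, $\ge9$ |
|---|---|---|---|---|---|---|
| vertices | 1 | 4 | 6 | 12 | $2d-2$ | $2d$ |

The resulting matrix test is optimal among all tests that use only the spectra of the consecutive pencils (Theorem 5.1). It also covers eigenvalues on the imaginary axis, a case described as difficult for high degrees in [15, Section 4].

Section 2 collects auxiliary results. Section 3 reduces the scalar problem to the sign patterns of the normals to the stability region, and Section 4 computes these patterns. We return to matrices in Section 5, discuss cost and examples in Section 6, and conclude in Section 7.

## 2. Preliminaries

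For $0<\alpha\le\pi/2$, let $S_\alpha=\{\lambda\ne0:|\arg(-\lambda)|<\alpha\}$. A scalar or matrix polynomial is *$\alpha$-stable* if its finite spectrum lies in $S_\alpha$. In other words, every mode has damping ratio greater than $\cos\alpha$. The case $\alpha=\pi/2$ is Hurwitz stability. For $\tau\in(0,\infty)^d$ put

$$p_\tau(\lambda)=1+\sum_{k=1}^d\tau_1\cdots\tau_k\lambda^k,\qquad\mathcal H_\alpha=\{\tau:p_\tau\text{ is $\alpha$-stable}\}.$$

The set $\mathcal H_\alpha$ is open. A *box* is a set $B=\prod_k[l_k,u_k]$ with $0<l_k\le u_k$. A *word* $\sigma\in\{+,-\}^d$ labels the vertex with $\tau_k=u_k$ if $\sigma_k=+$, and $\tau_k=l_k$ otherwise. We write $p_\sigma$ for the polynomial of this vertex. A *run* of a word is a maximal block of equal consecutive letters.

We use four classical facts. The first two are forms of the Hermite–Biehler theorem [7].

* **(F1)** Let $F,G$ be real polynomials, and let $F+\mathrm iG$ have degree $d\ge1$ and all its zeros in the open upper half-plane. Along $\mathbb R$ its argument increases by $d\pi$, and $FG'-F'G>0$. Hence $\deg F\ge d-1$, the zeros of $F$ are real and simple, and $G$ alternates in sign on them.
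* **(F2)** Let $r=\sum r_j\lambda^j$ be Hurwitz stable with positive coefficients, and write $r(\mathrm i\omega)=E(\omega^2)+\mathrm i\omega O(\omega^2)$. On $(0,\infty)$, $\arg r(\mathrm i\omega)$ increases strictly from $0$ to $(\pi/2)\deg r$. The zeros $t_j$ of $E$ and $t_j'$ of $O$ satisfy $0<t_1<t_1'<t_2<\cdots$.
* **(F3)** For such $r$, one has $r_jr_{j+1}>r_{j-1}r_{j+2}$ for $1\le j\le\deg r-2$; see [12] or [19, Lemma 4.1].
* **(F4)** If $\tau_k\ge4\tau_{k+1}$ for all $k$, then $p_\tau$ has only negative real zeros [9].

For $s\ge0$, the operator $M_sp=p+s\lambda p'$ multiplies the $k$th coefficient by $1+ks$. It therefore rescales each $\tau_k$ by a constant, and maps boxes to boxes without changing the labels of the vertices.

**Lemma 2.1.** *Let $p$ have degree $d$ and positive coefficients.*

1. *If $p$ is $\alpha$-stable, so is $M_sp$ for all $s>0$.*
2. *$p$ is stable if and only if $M_sp$ is Hurwitz stable for all $s>0$.*
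3. *$p$ is quasi-stable if and only if $M_s^dp$ is Hurwitz stable for all $s>0$.*

*Proof.* The zeros $z_1,\dots,z_d$ of $p$ are nonzero, so $M_s$ lowers the multiplicity of each by exactly one. Any other zero $\lambda$ of $M_sp$ satisfies
$$\frac1{s\lambda}+\sum_j\frac1{\lambda-z_j}=0.$$
As in the Gauss–Lucas theorem, $\lambda$ is then a convex combination of $0,z_1,\dots,z_d$ with positive weights. This proves item 1.

If $p$ is quasi-stable, some $z_j$ has negative real part, since $\sum_jz_j<0$. Hence $\operatorname{Re}\lambda<0$, which gives the "only if" parts of items 2 and 3. For the converses, letting $s\to0$ gives quasi-stability. Moreover, a multiple imaginary zero of $p$ would be a zero of $M_sp$. ∎

The next lemma is the numerical range argument of [15], where semisimplicity is treated following Wimmer. We include a direct proof.

**Lemma 2.2.** *Let $P$ be Hermitian with $A_0\succ0$. If $x^*P(\lambda)x$ is $\alpha$-stable (resp. stable, quasi-stable) for all $x\neq0$, then so is $P$.*

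*Proof.* An eigenvalue with eigenvector $x$ is a zero of $x^*P(\lambda)x$. It remains to prove semisimplicity in the stable case.

Suppose that an imaginary eigenvalue $\mu$ has a Jordan chain, so that $P(\mu)v=0$ and $P(\mu)w+P'(\mu)v=0$ with $v\ne0$. For real $\eta$ put $g(\lambda,\eta)=(v+\eta w)^*P(\lambda)(v+\eta w)$. At $(\mu,0)$ we have
$$g=0,\qquad g_\lambda=-g_\eta=v^*P'(\mu)v.$$
The last number is nonzero because $v^*P(\lambda)v$ is stable. Thus $g(\cdot,\eta)$ has a zero $\mu+\eta+O(\eta^2)$. For small $\eta>0$ its real part is positive, a contradiction. ∎

## 3. Reduction to the vertices

Changing $\tau_k$ multiplies all coefficients of index at least $k$ by a common factor. We first show that stability cannot be lost and then regained in this way. As in the theory of real-rooted polynomials [5], the proof exhibits a common interlacer.

**Lemma 3.1.** *Let $\Pi$ be an open half-plane with $0$ on its boundary. Let $1\le k\le d$, let $a_0,\dots,a_d\in\mathbb C$ be nonzero, and put*
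$$f_c(t)=\sum_{j<k}a_jt^j+c\sum_{j\ge k}a_jt^j.$$
*The set of $c>0$ for which all zeros of $f_c$ lie in $\Pi$ is an interval, possibly empty.*

*Proof.* Let $c_1<c_2$ belong to this set. After rotating $t$ and multiplying by a constant, we may assume that $\Pi$ is the upper half-plane and that $a_{k-1}$ is purely imaginary. Write $f_c=F_c+\mathrm iG_c$ with real polynomials
$$F_c=F^-+cF^+,\qquad G_c=G^-+cG^+,$$
where $F^-$ and $G^-$ collect the terms of degree less than $k$. The degree of $f_c$ is constant, so it suffices to exclude real zeros for $c_1\le c\le c_2$.

If $k=1$, then $F_c=cF^+$. At a real zero $t$ of $F^+$, (F1) gives $G_c(t)(F^+)'(t)<0$ for $c=c_1,c_2$. The inequality is affine in $c$, so it holds in between, and $f_c(t)\ne0$.

Now let $k\ge2$. The coefficient of $t^{k-1}$ in $F_{c_1}$ vanishes, while $\deg F_{c_1}\ge d-1\ge k-1$. Hence $N:=\deg F_{c_1}\ge k$, and $N=\deg F^+=\deg F_c$ for all $c>0$. The polynomial
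$$b=t^{-k}(F^+G^--G^+F^-)=t^{-k}(F^+G_c-G^+F_c)$$
does not depend on $c$. Since $\deg F^-\le k-2$, its degree is at most $\max\{N-1,d-2\}=N-1$.

Fix $c\in\{c_1,c_2\}$, and let $t_1<\dots<t_N$ be the zeros of $F_c$. For a given $j$, write $F_c=(t-t_j)Q$ with $Q=\sum_i\gamma_it^i$. The coefficients of $F_c$ are $\gamma_{i-1}-t_j\gamma_i$. By telescoping, $ct^{-k}F^+$ takes the value $\gamma_{k-1}$ at $t_j$, so
$$c\,b(t_j)=\gamma_{k-1}G_c(t_j).\tag{3.1}$$
Let $\beta$ be the coefficient of $t^k$ in $F_c$. From $\gamma_{k-2}=t_j\gamma_{k-1}$ we obtain
$$\beta\gamma_{k-1}=\gamma_{k-1}^2-\gamma_{k-2}\gamma_k.$$
The polynomial $R=Q^{(k-2)}$ is nonconstant and has simple real zeros $x_i$. It therefore satisfies Laguerre's inequality $R'^2-RR''=\sum_i(R/(t-x_i))^2>0$. At $t=0$ this reads $\gamma_{k-1}^2>\frac k{k-1}\gamma_{k-2}\gamma_k$, which implies $\beta\gamma_{k-1}>0$.

Thus the sign of $\gamma_{k-1}$ does not depend on $j$. By (3.1) and (F1), $b$ alternates in sign on $t_1,\dots,t_N$. It follows that $b$ has exactly $N-1$ zeros $y_1<\dots<y_{N-1}$, with $t_j<y_j<t_{j+1}$. Consequently $(-1)^{N-j}F_c(y_j)$ has the sign of the leading coefficient of $F^+$.

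This holds for both $c_1$ and $c_2$ with the same points $y_j$. Hence $F_c(y_j)\ne0$ for all $c\in[c_1,c_2]$. A real zero of $f_c$ would be a nonzero common zero of $F_c$ and $G_c$, and so one of the $y_j$. This is impossible. ∎

**Corollary 3.2.** *For $0<\alpha\le\pi/2$, a box is contained in $\mathcal H_\alpha$ if and only if all its vertices are.*

*Proof.* The sector $S_\alpha$ is an intersection of two half-planes as in Lemma 3.1. Hence every line parallel to a coordinate axis meets $\mathcal H_\alpha$ in an interval. Apply this to one coordinate at a time. ∎

To decide which vertices matter, we examine the boundary of $\mathcal H_\alpha$. Let $d\ge3$. Call $\tau\notin\mathcal H_\alpha$ *critical* if all zeros of $p_\tau$ lie in $\overline{S_\alpha}$. In that case
$$p_\tau=(\lambda-z)(\lambda-\bar z)r,\qquad z=\omega e^{\mathrm i(\pi-\alpha)},\quad\omega>0,\qquad r=\sum_{j=0}^{d-2}r_j\lambda^j.$$
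With $r_{-1}=r_{d-1}=0$, define
$$\nu_k=\operatorname{Re}\left[(\bar zr_{k-1}-r_{k-2})\,z^{k-1}\,\overline{r(z)}\right],\qquad k=1,\dots,d.\tag{3.2}$$
If $r$ is $\alpha$-stable, the simple zero $z$ extends to a smooth function $\zeta$ near $\tau$. Put $h=\pi-\arg\zeta$. Near $\tau$, the polynomial is $\alpha$-stable if $h<\alpha$, and has a zero outside $\overline{S_\alpha}$ if $h>\alpha$.

**Lemma 3.3.** *If $r$ is $\alpha$-stable, then $\partial h/\partial\tau_k$ is a positive multiple of $\nu_k$ at the critical point $\tau$.*

*Proof.* Put $g=(\lambda-\bar z)r=\sum g_j\lambda^j$, so that $g_{k-1}=r_{k-2}-\bar zr_{k-1}$. Then
$$\tau_k\frac{\partial p_\tau}{\partial\tau_k}(z)=\sum_{j\ge k}(g_{j-1}-zg_j)z^j=g_{k-1}z^k,\qquad p_\tau'(z)=2\mathrm i\omega\sin\alpha\;r(z).$$
Implicit differentiation gives
$$\tau_k\frac{\partial h}{\partial\tau_k}=\operatorname{Im}\frac{g_{k-1}z^{k-1}}{p_\tau'(z)}=\frac{\nu_k}{2\omega\sin\alpha\,|r(z)|^2}.\qquad∎$$

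A critical point is *nondegenerate* if $r$ is $\alpha$-stable and no $\nu_k$ vanishes. Let $\mathcal N_\alpha$ be the set of words $(\operatorname{sign}\nu_k)_{k=1}^d$ of nondegenerate critical points. The next proof slides a box along a deformation that preserves stability, in the spirit of de Bruijn [4], and examines its last contact with the boundary.

**Theorem 3.4.** *Let $0<\alpha\le\pi/2$ and $d\ge3$, with $d\ge4$ if $\alpha=\pi/2$.*

1. *A box $B$ is contained in $\mathcal H_\alpha$ if and only if $p_\sigma$ is $\alpha$-stable for every $\sigma\in\mathcal N_\alpha$.*
2. *For each $\sigma\in\mathcal N_\alpha$, there is a box whose only vertex outside $\mathcal H_\alpha$ is the one labelled $\sigma$.*

*Proof.* We first show that the semialgebraic set $Z$ of degenerate critical points has dimension at most $d-2$. Critical points are rational functions of the pairs $(\omega,r)$ with $r_0=\omega^{-2}$, and these pairs depend on $d-1$ parameters.

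If $r$ is not $\alpha$-stable, then $p_\tau$ has two factors of the form $\lambda^2+2\omega_i\lambda\cos\alpha+\omega_i^2$. This leaves only $2+(d-4)$ parameters. Otherwise some $\nu_k$ vanishes. For fixed $\omega$, $\nu_k$ is a quadratic form in $r$, and it is not the zero form:

* If $\alpha<\pi/2$, it is nonzero at $r=\lambda^j$ for $j\in\{k-2,k-1\}\cap[0,d-2]$.
* If $\alpha=\pi/2$, it is nonzero at $r=\lambda^{k-1}+\lambda^k$ when $k\le d-2$, and at $r=\lambda^{k-3}+\lambda^{k-2}$ when $k\ge3$. One of these cases applies because $d\ge4$.

By homogeneity, $\nu_k$ does not vanish identically on the hyperplane $r_0=\omega^{-2}$. This proves the bound on $\dim Z$.

*Item 1.* Necessity is clear. Suppose that the vertices labelled by $\mathcal N_\alpha$ lie in $\mathcal H_\alpha$. The same is then true for all sufficiently close boxes $B'=\prod[l_k',u_k']$ with $l_k'<l_k$ and $u_k'>u_k$.

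For an integer $J$, define $\Phi_s$ by $p_{\Phi_s(\tau)}=M_s^Jp_\tau$. The map $\Phi_1$ multiplies $\tau_k/\tau_{k+1}$ by
$$\left(\frac{(k+1)^2}{k(k+2)}\right)^J.$$
By (F4), we can fix $J$ so that $\Phi_1(B')\subseteq\mathcal H_\alpha$ for all these boxes. The semialgebraic set $Y=\bigcup_{0\le s\le1}\Phi_s^{-1}(Z)$ has dimension at most $d-1$, and hence measure zero. We may therefore choose $B'$ with no vertex in $Y$.

Suppose that $B'\not\subseteq\mathcal H_\alpha$. There is a largest $s\in[0,1]$ for which $C=\Phi_s(B')$ is not contained in $\mathcal H_\alpha$, and $s<1$. By continuity, the polynomials of $C$ have all their zeros in $\overline{S_\alpha}$. By Corollary 3.2, some vertex $v$ of $C$ is critical. It is nondegenerate by the choice of $B'$.

Let $\sigma$ be the label of $v$. The edges of $C$ leave $v$ in the directions $-\sigma_ke_k$, and $h\le\alpha=h(v)$ along them near $v$. Lemma 3.3 gives $\sigma_k\nu_k\ge0$ for all $k$, so $\sigma\in\mathcal N_\alpha$. The corresponding vertex of $B'$ thus lies in $\mathcal H_\alpha$. By Lemma 2.1 so does its image $v$, a contradiction. Hence $B\subseteq B'\subseteq\mathcal H_\alpha$.

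*Item 2.* Let $\tau$ be a nondegenerate critical point with word $\sigma$. Take the box with vertices $\tau-\eta\sum_{k\in K}\sigma_ke_k$, where $K\subseteq\{1,\dots,d\}$ and $\eta>0$ is small. Its vertex labelled $\sigma$ is $\tau$. At any other vertex,
$$h=\alpha-\eta\sum_{k\in K}\left|\frac{\partial h}{\partial\tau_k}\right|+O(\eta^2)<\alpha.\qquad∎$$

## 4. The test polynomials

### 4.1. The left half-plane

For an integer $q$, let $\varepsilon^{(q)}=(\varepsilon_0,\dots,\varepsilon_{d-2})$ be the word with $\varepsilon_j=+$ exactly when $j-q\equiv1,2\pmod4$. These are the four Kharitonov patterns of length $d-1$. For $d\ge4$, let $\Sigma_d$ consist of the words obtained by doubling

* the first letter of $\varepsilon^{(0)}$, or
* any one letter of $\varepsilon^{(q)}$, for $1\le q\le d-4$, or
* the last letter of $\varepsilon^{(d-3)}$.

The first three sets are listed below.

| $d$ | $\Sigma_d$ |
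|---|---|
| 4 | `--++` |
| 5 | `--++-`, `--+++`, `---++`, `+--++` |
| 6 | `--++--`, `--+++-`, `---++-`, `+--+++`, `+---++`, `++--++` |

**Proposition 4.1.** *For $d\ge4$ we have $\mathcal N_{\pi/2}=\Sigma_d$. This set has $1,4,6,12$ elements for $d=4,5,6,7$. For $d\ge8$ it has $2d-2$ elements if $d$ is even, and $2d$ if $d$ is odd.*

*Proof.* Take any $\omega>0$ and any Hurwitz stable $r$ of degree $d-2$ with positive coefficients. After normalization, $(\lambda^2+\omega^2)r$ defines a critical point. Put $\psi=\arg r(\mathrm i\omega)$ and $c_j=r_j\omega^j\sin(j\pi/2-\psi)$. Then (3.2) becomes
$$\nu_k=\omega|r(\mathrm i\omega)|\,(c_{k-2}+c_{k-1}),\qquad c_{-1}=c_{d-1}=0.$$
A small change of $\omega$ preserves the word $\sigma$ of a nondegenerate point. By (F2), we may thus assume that $\psi=q\pi/2+\psi'$ with $0\le q\le d-3$ and $0<\psi'<\pi/2$. The signs of $c_0,\dots,c_{d-2}$ then form $\varepsilon^{(q)}$.

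The numbers $c_j$ and $c_{j+1}$, for $0\le j\le d-3$, have opposite signs exactly when $j\equiv q\pmod2$. For these $j$,
$$\left|\frac{c_{j+1}}{c_j}\right|=\kappa\,\frac{r_{j+1}}{r_j},\qquad\kappa=\omega\cot\psi'.\tag{4.1}$$
By (F3), these quotients decrease strictly with $j$. Suppose that the first $e$ of them exceed $1$ and the others are less than $1$. Let $\varepsilon_i$ belong to run number $e+1$. Then $c_j+c_{j+1}$ has sign $\varepsilon_{j+1}$ for $j<i$, and sign $\varepsilon_j$ for $j\ge i$. So $\sigma$ arises by doubling $\varepsilon_i$. It remains to find the possible values of $e$.

* If $1\le q\le d-4$, then $\omega$ stays in a compact subset of $(0,\infty)$ as $\psi'$ runs through $(0,\pi/2)$. Hence $\kappa$ takes every positive value, and every run occurs.
* If $q=0$, then $\omega^2<t_1$. By (F2), the first quotient in (4.1) is
$$\frac{r_1E(\omega^2)}{r_0O(\omega^2)}=\frac{\prod_j(1-\omega^2/t_j)}{\prod_j(1-\omega^2/t_j')}<1.$$
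So the first letter is doubled.
* If $q=d-3$, replace $r$ by $\lambda^{d-2}r(1/\lambda)$ and $\omega$ by $1/\omega$. This replaces $\psi$ by $(d-2)\pi/2-\psi$, and $c_j$ by $-\omega^{2-d}c_{d-2-j}$. By the previous case, the last letter is doubled.

This proves $\mathcal N_{\pi/2}=\Sigma_d$.

To count the words, note that each of the $d-2$ adjacent pairs of positions carries a sign change in exactly two of the four patterns. The four patterns therefore have $4+2(d-2)=2d$ runs in total. A word with a run of length three determines the pattern and the run from which it arose. The other four doublings produce the two Kharitonov patterns of length $d$ that begin with a pair of equal letters, and the two that end with one. These two sets coincide if $d$ is even and are disjoint if $d$ is odd.

For $d\ge8$ all $2d$ runs are allowed, which gives the stated counts. For $d=7$ there are $1+3+4+3+1=12$ allowed runs. The smaller cases are listed above. ∎

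### 4.2. Sectors

Let $m\ge3$ be an integer, and consider the periodic sequence in which $m$ plus signs alternate with $m$ minus signs. Take $d+1$ consecutive letters of this sequence and delete one, obtaining $(\delta_1,\dots,\delta_d)$. Let $\Sigma_{d,m}$ be the set of all words $\sigma_k=(-1)^k\delta_k$ that arise in this way.

**Proposition 4.2.** *For $d,m\ge3$ we have $\mathcal N_{\pi/m}\subseteq\Sigma_{d,m}$ and $|\Sigma_{d,m}|\le2d$.*

*Proof.* At a nondegenerate critical point with word $\sigma$, put $\psi=\arg r(z)$ and $C_j=\cos(j\pi/m+\psi)$. Then (3.2) becomes
$$\nu_k=(-1)^k\omega^{k-1}|r(z)|\,\bigl(\omega r_{k-1}C_{k-2}+r_{k-2}C_{k-1}\bigr).$$
The zeros of $r$ lie strictly on one side of the line $\mathbb Rz$, so $\psi$ is strictly monotone in $\omega$. After a small change of $\omega$, no $C_j$ vanishes. The signs of the $C_j$ then form runs of length $m$. Since $C_{j+m}=-C_j$, the quotient $|C_{k-1}/C_{k-2}|$ has the same value at every sign change.

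Up to a positive constant, $r$ is a product of factors $\lambda+\rho$ and $\lambda^2+2\rho\lambda\cos\theta+\rho^2$, with $\rho>0$ and $0<\theta<\pi/3$. Their coefficient sequences are positive and log-concave, so the same holds for $r$ [17]. Thus $r_{k-1}/r_{k-2}$ is nonincreasing in $k$.

It follows that, for some $i$, $(-1)^k\sigma_k$ is the sign of $C_{k-2}$ for $k\le i$, and the sign of $C_{k-1}$ for $k>i$. This is the sign sequence of $C_{-1},\dots,C_{d-1}$ with one letter deleted.

Finally, $\delta$ is determined by its first letter and the positions of its sign changes in $\{1,\dots,d-1\}$. If the deleted letter belongs to the first or last run, these positions are the members of one residue class modulo $m$. This gives at most $\min\{m,d\}$ possibilities. Otherwise they are determined by the location of the single interior run of length $m-1$, which gives at most $\max\{d-m,0\}$ possibilities. The total is at most $d$ for each first letter. ∎

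**Theorem 4.3.** *Let $B$ be a box.*

1. *Let $d\ge4$. All $p_\tau$ with $\tau\in B$ are Hurwitz stable (resp. stable, quasi-stable) if and only if all $p_\sigma$ with $\sigma\in\Sigma_d$ are.*
2. *Let $d\ge4$. Any set of words whose vertices decide Hurwitz stability for every box contains $\Sigma_d$.*
3. *Let $d,m\ge3$. All $p_\tau$ with $\tau\in B$ are $\pi/m$-stable if and only if all $p_\sigma$ with $\sigma\in\Sigma_{d,m}$ are.*

*Proof.* The Hurwitz case of item 1, and items 2 and 3, follow from Theorem 3.4 and Propositions 4.1 and 4.2.

Suppose that the $p_\sigma$ with $\sigma\in\Sigma_d$ are stable. By Lemma 2.1, the $M_sp_\sigma$ are Hurwitz stable for every $s>0$. They are the test polynomials of the image of $B$ under $M_s$. Hence $M_sp_\tau$ is Hurwitz stable for all $\tau\in B$ and $s>0$, and Lemma 2.1 shows that $p_\tau$ is stable. For quasi-stability, use $M_s^d$ in place of $M_s$. ∎

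## 5. Optimal conditions for matrix polynomials

We can now answer the question of Section 1.

**Theorem 5.1.** *Let $P$ be a positive $n\times n$ matrix polynomial of degree $d\ge4$. Let $l_k,u_k$ be the extreme eigenvalues of its consecutive pencils, and let $B=\prod[l_k,u_k]$. Fix one of the properties Hurwitz stability, stability and quasi-stability. The following are equivalent:*

1. *Every $p_\sigma$ with $\sigma\in\Sigma_d$ has the property.*
2. *Every positive matrix polynomial of degree $d$ and any size that satisfies (1.3) with these bounds has the property.*
3. *Every positive $n\times n$ matrix polynomial of degree $d$ whose consecutive pencils have the same spectra as those of $P$, with multiplicities, has the property.*

*In particular, item 1 implies that $P$ has the property. For $d,m\ge3$, the same equivalences hold for $\pi/m$-stability, with $\Sigma_{d,m}$ in place of $\Sigma_d$.*

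*Proof.* If (1.3) holds and $x\neq0$, then the numbers $a_k=x^*A_kx$ satisfy (1.5). So item 1 implies item 2, by Theorem 4.3 and Lemma 2.2. Item 2 clearly implies item 3.

Assume item 3 and fix $\sigma$. Let $T_k$ be a diagonal matrix listing the eigenvalues of $A_{k-1}\lambda-A_k$. Choose its first entry to be $u_k$ if $\sigma_k=+$, and $l_k$ otherwise. The positive polynomial
$$I+\sum_{k=1}^dT_1\cdots T_k\lambda^k$$
has the required pencil spectra. It is diagonal, with first entry $p_\sigma$. Each of the properties passes from a diagonal matrix polynomial to its diagonal entries, which proves item 1. ∎

Thus a test that sees only the spectra of the consecutive pencils cannot correctly certify any $P$ for which item 1 fails. In particular, the interior eigenvalues of these pencils are of no further help.

**Remark 5.2.** Item 1 remains sufficient for differential-algebraic systems with $A_0,\dots,A_{d-1}\succ0$ and singular $0\neq A_d\succeq0$. In this case $l_d=0$, and some test polynomials have degree $d-1$.

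To see this in the Hurwitz case, enlarge the first $d-1$ intervals slightly, and replace $l_d$ by any sufficiently small $\eta>0$. The test polynomials remain Hurwitz stable, because any additional zero is real and hence negative. Theorem 4.3 then covers all $\tau_d>0$, and gives quasi-stability on the enlarged face $\tau_d=0$ by continuity. If a polynomial $p$ on the original face had an imaginary zero, then $p(\lambda-\epsilon)/p(-\epsilon)$ would contradict this for small $\epsilon>0$. Stability and quasi-stability follow from Lemma 2.1 as before, and Lemma 2.2 still applies.

## 6. Computational aspects

The Hurwitz test has three steps:

1. Compute the Cholesky factorizations of $A_0,\dots,A_d$.
2. Compute the extreme eigenvalues of the $d$ consecutive pencils.
3. Apply Routh's algorithm to the at most $2d$ polynomials $p_\sigma$.

With the usual operation counts, the first two steps cost $O(dn^3)$ and the third costs $O(d^3)$. Exact eigenvalues are not needed for a valid certificate, since any positive bounds satisfying (1.3) may be used. The examples below are computed in exact arithmetic.

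### 6.1. Comparison with earlier tests

For $d=3$, $p_\tau$ is Hurwitz stable exactly when $\tau_3<\tau_1$, so the optimal condition is $u_3<l_1$. For $d=4$, the single test polynomial gives $u_3/l_1+u_4/l_2<1$. These are the pencil inequalities in item 1 of [15, Theorems 3.1 and 4.1], which are therefore optimal for these data. From degree five on, there is a gap.

**Example 6.1.** By the Liénard–Chipart criterion [7], a quintic with positive coefficients is Hurwitz stable if and only if $a_3a_4>a_2a_5$ and
$$(a_1a_2-a_0a_3)(a_3a_4-a_2a_5)-(a_1a_4-a_0a_5)^2>0.\tag{6.1}$$
For $\tau_1>\tau_3>\tau_5$, this means
$$\frac{\tau_4}{\tau_2}<\frac{\tau_1(\tau_1-\tau_3)(\tau_3-\tau_5)}{\tau_3(\tau_1-\tau_5)^2}.\tag{6.2}$$
Consider positive quintics of any size such that
$$8A_0\preceq A_1\preceq12A_0,\qquad4A_2\preceq A_3\preceq6A_2,\qquad2A_4\preceq A_5\preceq3A_4.$$
With these bounds $u_3/l_1=u_5/l_3=3/4$, so both tests in (1.4) fail whatever the other two pencils are.

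The four words of $\Sigma_5$ all have $\tau_4/\tau_2=u_4/l_2$. Their triples $(\tau_1,\tau_3,\tau_5)$ are $(8,6,2)$, $(8,6,3)$, $(8,4,3)$ and $(12,4,3)$. The right-hand side of (6.2) equals $8/27$, $8/25$, $8/25$ and $8/27$, respectively. Hence the bounds force Hurwitz stability if and only if $u_4/l_2<8/27$.

At $u_4/l_2=8/27$ they still force stability. Indeed, the test polynomials are quasi-stable by continuity. A multiple imaginary zero would give a factorization $(\lambda^2+\omega^2)^2(a+b\lambda)$, and hence $\tau_1=\tau_3$.

**Proposition 6.2.** *For every $d\ge5$, either condition in (1.4) implies that all $p_\sigma$ with $\sigma\in\Sigma_d$ are Hurwitz stable. There are boxes for which these $p_\sigma$ are Hurwitz stable and both conditions fail.*

*Proof.* The first claim follows by applying (1.4) to each scalar polynomial $p_\sigma$. For the second, start with a Hurwitz stable box from Example 6.1. By compactness, appending an interval of sufficiently small positive ratios preserves Hurwitz stability: the old zeros move little, and the new zero is real and negative. Repeat this up to degree $d$. The quotients $u_3/l_1=u_5/l_3=3/4$ are unchanged. ∎

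### 6.2. Nonconsecutive pencils

Some tests for $d=3,4$ in [15] involve other pencils, and our optimality statement does not cover them. One might hope for a vertex theorem that uses the extreme eigenvalues of all the pencils $A_j\lambda-A_k$. This already fails for quintics.

**Example 6.3.** Let $f_c=100+c(\lambda+\lambda^2+\lambda^3)+20\lambda^4+19\lambda^5$. Here $a_3a_4-a_2a_5=c$, and the left-hand side of (6.1) is
$$c^2(c-100)-400(c-95)^2.$$
This is positive for $c=110$ and $c=300$, but negative for $c=200$. For $P=\operatorname{diag}(f_{110},f_{300})$, the bounds on all ratios $a_k/a_j$ define, up to scaling, exactly the segment $\{f_c:110\le c\le300\}$. Both of its vertices are Hurwitz stable, but it contains a polynomial that is not.

## 7. Conclusions

For positive matrix polynomials of degree $d\ge4$, at most $2d$ scalar polynomials decide whether the spectra of the consecutive pencils force Hurwitz stability, stability, quasi-stability, or a damping ratio above $\cos(\pi/m)$ for an integer $m\ge3$. For Hurwitz stability the list is minimal, so no bounded number of vertices works in all degrees. For other sector angles, Theorem 3.4 characterizes the necessary vertices, but we have not determined their number.
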